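# Robust exact velocity estimation for a robotic manipulator under forces of unknown size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the estimation of joint velocities from noisy positions when a manipulator is subject to unknown forces along known directions. The forces are bounded, but the estimator is given no bound on them, on the velocity, or on the noise. For a linear model, no estimator can then be both exact and robust to noise. We show that centrifugal effects can remove this obstruction, and we determine exactly when. For a contact force, the condition is that some motion of the arm that leaves the contact point at rest strictly increases the apparent inertia there. We construct a causal observer, scheduled by a countable bank of model-based residuals, that is exact for all motions. On a finite horizon, its error vanishes in measure with the noise if the condition holds at almost every time. Otherwise, no exact estimator has this property. If the condition holds at all times, noise of small amplitude $\epsilon$ causes errors larger than $\alpha\in(0,1]$ for a total time $O(\min\{1,\sqrt\epsilon/\alpha\})$, and this order is optimal among exact estimators. Under the same condition, we characterize the collision forces that position measurements cannot isolate.

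## 1 Introduction

The joint velocities of a robot are usually reconstructed from encoder readings. A model-based observer does this well as long as all the forces acting on the arm are known. That premise fails during a collision or an actuator fault, and the size of the unexpected force is seldom known in advance.

For known forces the theory is well developed. The observer of Nicosia and Tomei [1] needs a velocity bound. Cristofaro and De Luca [2] derived a reduced-order version and replaced the bound with gain scheduling. Globally convergent observers are given in [3] and, with constant disturbances, in [4]. The use of the reduced-order observer in momentum-based collision detection [5] is proposed at the end of [2] and pursued in [6].

With arbitrary unknown forces the situation changes. A linear system admits an unknown-input observer only under a matching condition [7], which a force never satisfies when only positions are measured. Sliding-mode differentiators and observers [8, 9] are exact and robust, but they are tuned on a known bound for the unknown acceleration. The optimal differentiators of Seeber and Haimovich [10, 11] are also formulated for signals with a given derivative bound. For pure differentiation some prior information is indispensable, in line with the principle that an ill-posed linear problem cannot be regularized from the data alone [12].

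In this paper we show that a manipulator may need no such information. A fast vibration of tiny amplitude looks like encoder noise. A real vibration, however, exerts a mean centrifugal force on the rest of the arm, and small noise cannot imitate the resulting drift. We identify the set $\mathcal D$ of configurations at which every vibration reveals itself in this way, and prove the following for smooth models on a finite horizon.

* There is a causal exact observer that uses no bound on force, velocity or noise and is robust at every motion lying in $\mathcal D$ at almost all times. At any other motion, no exact estimator is robust, even a noncausal one (Theorem 5.1).
* At motions that stay in $\mathcal D$, the error distribution of this observer has the optimal order for small noise (Theorems 4.1 and 5.1).
* Along curves that stay in $\mathcal D$, an additional force cannot be isolated from the unknown ones if and only if it lies in an explicit convex cone (Proposition 6.1).

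Robustness is meant in measure with respect to time, since uniform robustness turns out to be impossible. The observer uses countably many filters. A finite bank achieves the same error bound down to a prescribed noise floor.

Several ingredients come from earlier work. A difference quotient whose step follows a noise estimate is the structure of [10]. There the estimate is computed from the acceleration bound, whereas here it comes from the dynamic model. The mean force of a vibration is classical in vibrational control [13, 14, 15, 16], and its definiteness is a known obstruction to local controllability [13]. Our comparison of a rough trajectory with a regular one is in the spirit of the relative entropy method [17]. To our knowledge, the use of definiteness to make unknown-input estimation well posed is new.

Section 2 sets up the problem and Section 3 defines the observer. Robustness is proved in Section 4 and the converse results in Section 5. Section 6 treats collision isolation, Section 7 gives examples, and Section 8 concludes.

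## 2 Manipulator model and problem setup

Consider a manipulator with $n$ rigid joints on a time interval $[0,T]$:
$$
N[q]:=M(q)\ddot q+C(q,\dot q)\dot q+F\dot q+g(q)=\tau+J(q)^Tw. \tag{1}
$$
Here $\tau$ is the applied torque and $w\in\mathbb R^m$ is unknown. The matrix $J$ may be the Jacobian of a contact point, or it may select some of the joints.

**Assumption 2.1.** *The functions $M,g,J$ are smooth on an open set $\Omega\subset\mathbb R^n$, with $M=M^T\succ0$ and $\operatorname{rank}J=m\ge1$. The matrix $F$ is constant, and the model is Lagrangian:*
$$
M\ddot q+C\dot q=\tfrac{d}{dt}(M\dot q)-\tfrac12\nabla_q\big(\dot q^TM(q)\dot q\big).
$$

We write $\partial_v$ for the derivative with respect to the configuration along $v$, and $\Pi(q)$ for the orthogonal projector onto $\ker J(q)$. A *curve* is an $\Omega$-valued function with Lipschitz derivative. A *motion* $(q,\tau)$ consists of a curve and a bounded Borel torque that satisfy (1) almost everywhere for some bounded measurable $w$. Equivalently,
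$$
\Pi(q)\big(N[q]-\tau\big)=0\quad\text{a.e.} \tag{2}
$$
Borel functions $(y,u)$ are *$\epsilon$-data* for the motion if $|y-q|\le\epsilon$ and $|u-\tau|\le\epsilon$ on $[0,T]$.

An *estimator* is any map from data $(y,u)$ to a measurable function $\hat v$. It is *exact* if, for every motion, the data $(q,\tau)$ produce $\hat v=\dot q$ almost everywhere. Its performance at a given motion is measured by
$$
\Theta(\epsilon,\alpha)=\sup_{\epsilon\text{-data}}\ \operatorname{meas}\{t\in[0,T]:|\hat v(t)-\dot q(t)|>\alpha\}. \tag{3}
$$
It is *robust* at that motion if $\Theta(\epsilon,\alpha)\to0$ as $\epsilon\to0$, for every $\alpha>0$.

An impulse $\mu\in\mathbb R^m$ of the unknown force produces the velocity $v=M^{-1}J^T\mu$. Keeping $v$ fixed in the differentiation, define
$$
b(q,\mu)=\tfrac12\nabla_q\big(v^TM(q)v\big)-(\partial_vJ(q))^T\mu. \tag{4}
$$
This expression is quadratic in $\mu$. Hence $b(q,\mu)=B(q)[\mu\mu^T]$ for a linear map $B(q)$ on symmetric matrices.

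**Definition 2.1.** *A configuration $q$ belongs to the definite set $\mathcal D$ if there is $X\in\ker J(q)$ such that*
$$
X^Tb(q,\mu)>0\qquad\forall\mu\ne0. \tag{5}
$$

The set $\mathcal D$ is open. By strict separation,
$$
q\in\mathcal D\iff 0\notin\mathcal C(q):=\{\Pi(q)B(q)[\Sigma]:\Sigma\succeq0,\ \operatorname{tr}\Sigma=1\}, \tag{6}
$$
because $\mathcal C(q)$ is a compact convex subset of $\ker J(q)$.

When $J$ is the Jacobian of a map, the condition has a physical meaning. In this case $(\partial_vJ)X=(\partial_XJ)v$. With the apparent inertia $\Lambda=(JM^{-1}J^T)^{-1}$, this gives $X^Tb=-\frac12\mu^T\partial_X(\Lambda^{-1})\mu$. Therefore
$$
q\in\mathcal D\iff \partial_X\Lambda(q)\succ0\ \text{ for some }X\in\ker J(q). \tag{7}
$$

Below, $c$ and $O(\cdot)$ denote constants and bounds that may change from line to line. They may depend on the model and on the true motion, but never on the noise. The observer uses none of them.

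## 3 Observer with scheduled bandwidth

Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=1$ and $\int s\psi(s)\,ds=0$. For $j=0,1,\dots$ let $h_j=2^{-j}$. For $t\ge h_j$, *mode* $j$ computes the smooth signals
$$
\xi_j(t)=\int_0^1\psi(s)\,y(t-h_js)\,ds,\qquad u_j(t)=\int_0^1\psi(s)\,u(t-h_js)\,ds.
$$
The mode is *admissible at time* $t>h_j$ if
$$
\xi_j\in\Omega\quad\text{and}\quad\big|\Pi(\xi_j)(N[\xi_j]-u_j)\big|\le1\qquad\text{on }[h_j,t]. \tag{8}
$$
Its residual $d_j=\Pi(\xi_j)(N[\xi_j]-u)$ is the part of the apparent force that $w$ cannot explain. We measure the residual by the drift it would cause,
$$
R_j(t)=\min\Big\{\max_{[h_j,t]}|Z|\ :\ \dot Z\text{ Lipschitz},\ \ddot Z=d_j\Big\},
$$
where the minimum is over the two integration constants. The score of an admissible mode is
$$
\sigma_j(t)=\max\Big\{h_j^2,\ \sup_{[h_j,t]}|y-\xi_j|,\ R_j(t)\Big\}.
$$
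Set $\sigma_j(t)=h_j^2$ for $t\le h_j$, and $\sigma_j(t)=\infty$ if $t>h_j$ and the mode is not admissible. The observer is
$$
\hat\epsilon(t)=\inf_j\sigma_j(t),\qquad h(t)=\sqrt{\hat\epsilon(t)},\qquad \hat v(t)=\frac{y(t)-y(t-h(t))}{h(t)}. \tag{9}
$$
If $h(t)=0$, the quotient stands for the left derivative of $y$. If that derivative does not exist, or if $h(t)>t$, set $\hat v(t)=0$.

The observer is causal and $\hat\epsilon$ is nondecreasing. If $\hat\epsilon(t)=0$, then $y$ is continuous on $(0,t]$, being a locally uniform limit of smooth functions. It follows that $\hat v$ is measurable.

Let us show that $\hat\epsilon$ exceeds the noise level by at most a constant factor. Take $\epsilon$-data for a motion, and a mode with $h=h_j$ small and $h^2\ge\epsilon$. Put $\xi=\xi_j$ and $\eta=\xi-q$. The moment conditions on $\psi$ give, on $[h,T]$,
$$
\eta=O(h^2),\qquad\dot\eta=O(h),\qquad\ddot\xi(t)=\int_0^1\psi(s)\,\ddot q(t-hs)\,ds+O(\epsilon/h^2). \tag{10}
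$$
In particular, $\xi$ lies in $\Omega$ and $\ddot\xi=O(1)$. With $H=\Pi M$ and $G(x,v)=\Pi(x)(C(x,v)v+Fv+g(x))$, equation (2) reads
$$
H(q)\ddot q+G(q,\dot q)-\Pi(q)\tau=0. \tag{11}
$$
Evaluate (11) at time $t-hs$. Replacing $(q,\dot q)(t-hs)$ by $(\xi,\dot\xi)(t)$ causes an error $O(h)$. Integrating against $\psi$ then yields
$$
\big|\Pi(\xi)(N[\xi]-u_j)\big|\le c_0(h+\epsilon/h^2). \tag{12}
$$

Next, subtract (11) at time $t$ from $d_j$. Put $H_0=H(q)$ and $H_1=\frac{\partial G}{\partial v}(q,\dot q)-2\dot H_0$. Both $\dot H_0$ and $H_1$ are Lipschitz in time, so (10) gives
$$
d_j=H_0\ddot\eta+\frac{\partial G}{\partial v}(q,\dot q)\dot\eta+O(h^2)=\frac{d^2}{dt^2}(H_0\eta)+\frac{d}{dt}(H_1\eta)+O(h^2).
$$
Thus $d_j$ has a second primitive of size $O(h^2)$, that is, $R_j(T)=O(h^2)$.

Finally, let $a=\max\{1,2c_0\}$ and choose $j$ with $a\epsilon\le h_j^2<4a\epsilon$. For small $\epsilon$, this mode is admissible at time $T$ by (12), and its score is $O(\epsilon)$. Noise-free data are $\epsilon$-data for every $\epsilon$, so they give $\hat\epsilon\equiv0$. We have proved the following.

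**Proposition 3.1.** *Let Assumption 2.1 hold. For every motion there is $c_1\ge1$ such that $\hat\epsilon(T)<c_1\epsilon$ for all sufficiently small $\epsilon>0$ and all $\epsilon$-data. With noise-free data, $\hat v(t)=\dot q(t)$ for every $t\in(0,T]$. In particular, the observer (9) is exact.*

## 4 Robustness analysis

The difficulty is that $\hat\epsilon$ may be far smaller than $\epsilon$. Noise can agree with the model for a while, and is then differentiated at a very high bandwidth. This may happen at infinitely many scales. We derive a dissipation inequality and use it to bound the effect of all scales together.

### 4.1 A nonlinear gain function

Fix $q_0\in\mathcal D$ and $X$ as in (5). For $\kappa\ge0$ define
$$
k(x)=\Pi(x)\big(X+\kappa M(q_0)(x-q_0)\big),\qquad
Q=\frac12\Big(M\frac{\partial k}{\partial x}+\frac{\partial k}{\partial x}^TM+\partial_kM\Big).
$$
Apart from its last term and a factor, $Q$ is the matrix associated with a nonlinear gain in [2]. Here $k$ is used only in the analysis, and it satisfies $Jk=0$.

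We have $k(q_0)=X$ and $Q(q_0)=Q_0+\kappa M\Pi M$, where $Q_0$ is the value for $\kappa=0$. The kernel of $M\Pi M\succeq0$ consists of the vectors $v=M^{-1}J^T\mu$. For these vectors, differentiating $Jk=0$ gives
$$
v^TQ_0v=\mu^TJ\,\partial_vk+\tfrac12v^T(\partial_XM)v=X^Tb(q_0,\mu),
$$
which is positive for $\mu\neq0$. A symmetric matrix that is positive definite on the kernel of a positive semidefinite one becomes positive definite when a large multiple of the latter is added (Finsler's lemma). We can therefore fix $\kappa$, a number $\gamma>0$, and a closed ball $U\subset\Omega$ centered at $q_0$ such that $Q\succeq2\gamma I$ on $U$.

Along any curve $x$ in $U$, the Lagrangian form of the model gives
$$
\frac d{dt}\big(k(x)^TM(x)\dot x\big)=\dot x^TQ(x)\dot x+k(x)^T\big(N[x]-F\dot x-g(x)\big). \tag{13}
$$
Let $q$ be a reference curve in $U$. Put $\eta=x-q$, $e=\dot\eta$, $P=k^TM$, and
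$$
L=2\dot q^TQ(q)-k(q)^TF,\qquad S_x=P(x)\dot x-P(q)\dot q-L\eta.
$$
The row vector $L$ is Lipschitz in time. Subtract (13) for $q$ from (13) for $x$. The term $Le$ cancels in $\dot S_x$, leaving
$$
\dot S_x=e^TQ(x)e+O\big(|\eta|(1+|e|)\big)+k(x)^TN[x]-k(q)^TN[q].
$$
Since $\eta$ is bounded, the error term is at most $\gamma|e|^2+c|\eta|$ in absolute value. For any bounded $\tau$ we obtain
$$
\dot S_x\ \ge\ \gamma|e|^2-c|\eta|+k(x)^T\big(N[x]-\tau\big)-k(q)^T\big(N[q]-\tau\big). \tag{14}
$$

The function $S_x$ has no sign, but its averages are controlled by positions. Call *ramp* a function $\sin^2(\pi s/2\lambda)$ or $\cos^2(\pi s/2\lambda)$ on an interval of length $\lambda\le1$, where $s$ is the time elapsed in that interval. For a ramp $\phi$, the derivative $\dot\phi$ vanishes at both ends, and
$$
|\ddot\phi|\le c/\lambda^2,\qquad|\dot\phi|=\frac\pi\lambda\sqrt{\phi(1-\phi)}.
$$
Let $\tilde x$ be another curve in $U$ with $|x-\tilde x|\le\Delta$, and put $\tilde e=\dot{\tilde x}-\dot q$. Then
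$$
S_x-S_{\tilde x}=\frac d{dt}\big(P(x)(x-\tilde x)\big)+O\big(\Delta(1+|e|+|\tilde e|)\big).
$$
Multiply by $\dot\phi$ and integrate the first term by parts. For the second, use $|\dot\phi||e|\le\phi|e|^2+c/\lambda^2$ and $|\dot\phi||\tilde e|\le(1-\phi)|\tilde e|^2+c/\lambda^2$. With all integrals taken over the ramp,
$$
\Big|\int\dot\phi\,(S_x-S_{\tilde x})\Big|\le c\,\Delta\Big(\frac1\lambda+\int\phi|e|^2+\int(1-\phi)|\tilde e|^2\Big). \tag{15}
$$

**Lemma 4.1.** *Inequalities (14) and (15) hold for all curves $q,x,\tilde x$ in $U$. The constant $c$ depends only on the model, on $k,\gamma,U$, and on bounds for $\dot q,\ddot q,\tau$. It does not depend on $x$ or $\tilde x$.*

### 4.2 Combining the modes

Let $(q,\tau)$ be a motion, and let $I=[t_-,t_+]\subset[0,T]$ be an interval that $q$ maps into the interior of $U$. Take $\epsilon$-data with $\epsilon$ small and set $\delta=c_1\epsilon$. Fix $\ell\in[\sqrt\delta,1]$. Our aim is to find $A\subset I$ such that
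$$
\operatorname{meas}(I\setminus A)\le8\ell,\qquad\int_A|\hat v-\dot q|^2\le c\,\epsilon/\ell, \tag{16}
$$
with $c$ independent of $\ell$. We may assume $t_+-t_->4\ell$, since otherwise $A=\emptyset$ works.

For $i\ge0$ define
$$
\delta_i=4^{-i}\delta,\qquad\ell_i=2^{-i}\ell,\qquad t_i=\sup\{t\in[0,t_+]:\hat\epsilon(t)<\delta_i\},
$$
with $\sup\emptyset=0$. Proposition 3.1 gives $t_0=t_+$. Going backward in time, set
$$
s_0=t_+-\ell,\qquad s_{i+1}=\min\{s_i-\ell_i,\ t_{i+1}-\ell_{i+1}\},\qquad I_i=[s_i-\ell_i,s_i].
$$
Then $s_i<t_i$, and the intervals $I_i$ have disjoint interiors. Call $i$ *regular* if $s_i-\ell_i\ge t_-+2\ell$. The regular indices form an initial segment that contains $0$.

For each regular $i$, some mode has score less than $\delta_i$ at time $s_i$. Its window is shorter than $\sqrt\delta\le\ell$. Denote its filtered position by $x_i$. On $[t_-+\ell,s_i]$, the definition of the score and (8) provide $Z_i$ such that
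$$
|x_i-y|\le\delta_i,\qquad\Pi(x_i)(N[x_i]-u)=\ddot Z_i,\qquad|Z_i|\le\delta_i,\qquad|\ddot Z_i|\le c. \tag{17}
$$
Since $|x_i-q|\le2\delta$, these curves lie in $U$ when $\epsilon$ is small. Using $k=\Pi k$, we get
$$
k(x_i)^T(N[x_i]-\tau)=k(x_i)^T\ddot Z_i+O(\epsilon)=k(q)^T\ddot Z_i+O(\delta).
$$
The last term of (14) vanishes by (2). Hence, with $e_i=\dot x_i-\dot q$,
$$
\gamma|e_i|^2\le\dot S_{x_i}-k(q)^T\ddot Z_i+c\delta. \tag{18}
$$

Fix a regular index $r$ and let $I_*=[t_-+\ell,t_-+2\ell]$. Define weights $\phi_0,\dots,\phi_r$ as follows. The weight $\phi_i$ rises from $0$ to $1$ along a ramp on $I_{i+1}$ if $i<r$, and on $I_*$ if $i=r$. It then equals $1$ until $I_i$ begins, falls along a ramp on $I_i$, and is zero elsewhere. Thus $\sum_i\phi_i\le1$, and $\phi_i+\phi_{i-1}=1$ on $I_i$ for $1\le i\le r$. The quantity
$$
E_r=\sum_{i=0}^r\int\phi_i|e_i|^2
$$
is finite. Multiplying (18) by $\phi_i$, summing, and integrating by parts gives
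$$
\gamma E_r\le c\delta-\sum_{i=0}^r\int\dot\phi_iS_{x_i}-\sum_{i=0}^r\int\frac{d^2}{dt^2}\big(\phi_ik(q)\big)^TZ_i. \tag{19}
$$

Both ramps of $\phi_i$ have length at least $\ell_i/2$. By (17), the second sum is therefore at most $c\sum_i\delta_i/\ell_i\le2c\delta/\ell$ in absolute value.

Since $S_q=0$, the first sum splits into integrals of the form (15):

* on $I_i$ with $1\le i\le r$, take $(x,\tilde x)=(x_i,x_{i-1})$, $\Delta=5\delta_i$ and $\lambda=\ell_i$;
* on $I_0$ and $I_*$, take $(x_0,q)$ and $(x_r,q)$ respectively, with $\Delta=2\delta$ and $\lambda=\ell$.

Its absolute value is thus at most $c\delta/\ell+c\delta E_r$. For small $\epsilon$ the last term is absorbed by the left side of (19). We conclude that
$$
E_r\le c\,\epsilon/\ell\qquad\text{for every regular }r. \tag{20}
$$
Neither $c$ nor the smallness required of $\epsilon$ depends on $r$ or $\ell$.

### 4.3 The estimation error

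Let $s_\infty=\lim s_i$. Define the possibly empty intervals
$$
A_i=(s_{i+1}+\ell_i,\ s_i-\ell_i)\cap(t_-+3\ell,\ t_+),\qquad A_\infty=(t_-+3\ell,\ s_\infty),
$$
and let $A$ be their union. Then $\operatorname{meas}(I\setminus A)\le4\ell+2\sum_i\ell_i=8\ell$.

Suppose $A_i\ne\emptyset$. Then $i$ is regular and $s_{i+1}=t_{i+1}-\ell_{i+1}$, so $A_i\subset(t_{i+1},t_i)$. For $t\in A_i$ this implies
$$
\tfrac12\sqrt{\delta_i}\le h(t)<\sqrt{\delta_i}\le\ell_i.
$$
Moreover, $\phi_i=1$ on $[t-\ell_i,t]$ for every regular $r\ge i$. Replacing $y$ by $x_i$ in (9) gives
$$
|\hat v(t)-\dot q(t)|\le\frac{2\delta_i}{h(t)}+c\,h(t)+\frac1{h(t)}\int_{t-h(t)}^t|e_i|
\le c\sqrt\delta+\frac2{\sqrt{\delta_i}}\int_{t-\sqrt{\delta_i}}^t|e_i|.
$$
By Jensen's inequality and Fubini's theorem,
$$
\sum_{i\le r}\int_{A_i}|\hat v-\dot q|^2\le c\delta+8E_r.
$$
In view of (20), the sets $A_i$ together contribute at most $c\epsilon/\ell$.

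Suppose now $A_\infty\ne\emptyset$. Then every index is regular, and $\hat\epsilon=0$ on $A_\infty$. For each $r$, the last weight $\phi_r$ equals $1$ on $A_\infty$, so $\int_{A_\infty}|e_r|^2\le c\epsilon/\ell$. Also $x_r\to y$ uniformly there. By weak compactness in $L^2$, the function $y$ is absolutely continuous on $A_\infty$ and $\int_{A_\infty}|\dot y-\dot q|^2\le c\epsilon/\ell$. Since $\hat v=\dot y$ almost everywhere on this set, (16) follows.

Chebyshev's inequality now gives
$$
\operatorname{meas}\{t\in I:|\hat v-\dot q|>\alpha\}\le8\ell+\frac{c\,\epsilon}{\ell\alpha^2}.
$$
For $\sqrt\delta\le\alpha\le1$, the choice $\ell=\sqrt\delta/\alpha$ bounds this measure by $c\sqrt\epsilon/\alpha$. For $\alpha<\sqrt\delta$ such a bound is trivial.

Every compact subset of the relatively open set $\{t:q(t)\in\mathcal D\}$ is covered by finitely many intervals like $I$. If this set is all of $[0,T]$, we add up the bounds. If it has full measure, we do the same on a compact subset whose complement has arbitrarily small measure. This proves the following statement.

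**Theorem 4.1.** *Let Assumption 2.1 hold and let $(q,\tau)$ be a motion. If $q(t)\in\mathcal D$ for almost every $t$, the observer (9) is robust at this motion. If $q(t)\in\mathcal D$ for every $t$, there are $c_+,\epsilon_0>0$ such that*
$$
\Theta(\epsilon,\alpha)\le c_+\min\{1,\sqrt\epsilon/\alpha\}\qquad\text{for }0<\epsilon\le\epsilon_0,\ 0<\alpha\le1. \tag{21}
$$

**Remark 4.1.** The constants in (21) depend only on the model, on $T$, on a compact subset of $\mathcal D$ containing the trajectory, and on bounds for $\dot q,\ddot q,\tau$. Small errors in the dynamic model can be counted as part of $u-\tau$.

**Remark 4.2.** If only the modes $j\le\bar\jmath$ are implemented, (21) still holds for $4^{-\bar\jmath}\le\epsilon\le\epsilon_0$. Indeed, the mode selected in Section 3 then belongs to the bank, and the argument of this section is unchanged.

## 5 Necessity and optimality

The converse results use vibrations that an exact estimator is obliged to follow. We first give a version of the averaging argument of [13, 14, 15].

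Let a curve $q$ satisfy
$$
N[q]=\tau+J(q)^Tw+B(q)[\Sigma], \tag{22}
$$
where $\tau$, $w$ and $\Sigma\succeq0$ are bounded and measurable. Let $\mu_\nu$ be Lipschitz functions, uniformly bounded in amplitude, such that
$$
\mu_\nu(0)=0,\qquad\mu_\nu\rightharpoonup0,\qquad\mu_\nu\mu_\nu^T\rightharpoonup\Sigma\qquad\text{weakly-* in }L^\infty. \tag{23}
$$
Such functions always exist. Take smooth, uniformly bounded matrices $Y_\nu\to\Sigma^{1/2}$ in $L^2$, and set $\mu_\nu=\sqrt2\,Y_\nu(\sin\nu t,\dots,\sin m\nu t)^T$.

Consider the system
$$
\begin{aligned}
\dot x&=v:=M(x)^{-1}\big(p+J(x)^T\mu_\nu\big),\\
\dot p&=\tfrac12\nabla_x\big(v^TM(x)v\big)-Fv-g(x)+\tau+J(x)^Tw-(\partial_vJ(x))^T\mu_\nu,
\end{aligned}
$$
with $v$ held fixed in the gradient and with $(x,p)=(q,M(q)\dot q)$ at time $0$. Its solution $x_\nu$ satisfies $N[x_\nu]=\tau+J(x_\nu)^T(w+\dot\mu_\nu)$.

The right side is a polynomial of degree two in $\mu_\nu$, with quadratic part $(0,b(x,\mu_\nu))$. Evaluate it along $(q,M(q)\dot q)$ and subtract the time derivative of this pair. By (22) and (23), the difference is bounded and tends weakly-* to zero, so its primitive tends to zero uniformly. The right side is also Lipschitz in $(x,p)$ near this trajectory, uniformly in $\nu$. By Gronwall's inequality, the solution exists on $[0,T]$ for large $\nu$ and converges uniformly to $(q,M(q)\dot q)$. This proves the next lemma.

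**Lemma 5.1.** *Under (22) and (23), there are motions $(x_\nu,\tau)$, with the same initial position and velocity as $q$, such that uniformly on $[0,T]$*
$$
x_\nu\to q,\qquad\dot x_\nu-\dot q-M(q)^{-1}J(q)^T\mu_\nu\to0.
$$

*Necessity.* Let $(q,\tau)$ be a motion for which $\mathcal T=\{t:q(t)\notin\mathcal D\}$ has positive measure. By (6) and measurable selection, there is a measurable $\Sigma\succeq0$ on $\mathcal T$ with unit trace and $\Pi B[\Sigma]=0$. Extend it by zero. Then $B[\Sigma]=J^Tw_1$ for a bounded $w_1$, so (22) holds with $w-w_1$ in place of $w$.

The functions $\mu_\nu$ are uniformly bounded and $\int|\mu_\nu|^2\to\operatorname{meas}\mathcal T>0$. Hence they do not tend to zero in measure. Since $M^{-1}J^T$ is injective, neither does $\dot x_\nu-\dot q$. An exact estimator returns $\dot x_\nu$ on the data $(x_\nu,\tau)$. These are $\epsilon_\nu$-data for $(q,\tau)$ with $\epsilon_\nu\to0$, so the estimator is not robust at $(q,\tau)$.

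*Lower bound.* Let $(q,\tau)$ be any motion, with unknown force $w$. Fix a unit vector $\omega\in\mathbb R^m$. Let $a_0>0$ be a lower bound for $|M^{-1}J^T\omega|$ on a compact neighborhood of the trajectory. Given $\alpha\in(0,1]$, set
$$
\theta=(3\alpha/a_0)^2,\qquad\ell=\min\{T,\ \beta\sqrt{\epsilon/\theta}\},
$$
where $\beta>0$ will be fixed shortly. Take $\Sigma=\theta\omega\omega^T$ on $[T-\ell,T]$, and zero before. Let $\tilde q$ solve (22) with the initial state of $q$.

We have $\theta\ell\le\beta\sqrt{\theta\epsilon}$, which tends to zero with $\epsilon$ uniformly in $\alpha$. For small $\epsilon$, Gronwall's inequality therefore shows that $\tilde q$ exists on $[0,T]$ and that $|\dot{\tilde q}-\dot q|\le c\theta\ell$. The two curves agree before $T-\ell$, so
$$
|\tilde q-q|\le c\theta\ell^2\le c\beta^2\epsilon.
$$
Fix $\beta$ with $c\beta^2\le1/2$.

Apply Lemma 5.1 to $\tilde q$, with $\mu_\nu=\sqrt{2\theta}\sin(\nu(t-T+\ell))\,\omega$ on $[T-\ell,T]$ and zero before. For large $\nu$, the motion $(x_\nu,\tau)$ provides $\epsilon$-data for $(q,\tau)$, and the sine has modulus at least $1/2$ on a set of measure at least $\ell/2$. On that set, for small $\epsilon$ and large $\nu$,
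$$
|\dot x_\nu-\dot q|\ge a_0\sqrt{\theta/2}-c\beta\sqrt{\theta\epsilon}-o(1)\ge a_0\sqrt\theta/2>\alpha.
$$
Every exact estimator thus has $\Theta(\epsilon,\alpha)\ge\ell/2$. Together with Proposition 3.1 and Theorem 4.1, these two arguments prove the main result.

**Theorem 5.1.** *Let Assumption 2.1 hold and let $(q,\tau)$ be a motion on $[0,T]$. The following are equivalent:*

1. *$q(t)\in\mathcal D$ for almost every $t$;*
2. *the causal exact observer (9) is robust at this motion;*
3. *some exact estimator, causal or not, is robust at this motion.*

*Moreover, at every motion there is $c_->0$ such that every exact estimator satisfies*
$$
\Theta(\epsilon,\alpha)\ge c_-\min\{1,\sqrt\epsilon/\alpha\}
$$
*for all sufficiently small $\epsilon$ and all $\alpha\in(0,1]$. Hence the order in (21) is optimal.*

**Remark 5.1.** If $M$ and $J$ are constant, or if $m=n$, then $\mathcal D$ is empty. The positive result needs both a nonlinear model and a direction in which the unknown forces do no work.

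**Remark 5.2.** Convergence in measure cannot be replaced by uniform convergence at any motion. To see this, apply Lemma 5.1 with $\Sigma=0$ and with pulses $\mu_\nu$ of unit height and vanishing width.

## 6 Collision isolation

Suppose that the robot follows a curve $q$ with $q([0,T])\subset\mathcal D$, under a bounded torque $\tau$ and an external force $f=N[q]-\tau$. With velocity measurements, the momentum residual of [5] gives a filtered copy of $f$. With positions only, call $f$ *hidden* if there are motions $(x_\nu,\tau)$ with $x_\nu\to q$ uniformly. In this case no encoder with a positive error bound can exclude that only forces $J^Tw$ were acting.

Define
$$
\mathcal K(q)=\operatorname{Im}J(q)^T+\{B(q)[\Sigma]:\Sigma\succeq0\}.
$$
This is the preimage under $\Pi(q)$ of the cone generated by $\mathcal C(q)$. By (6), it is a closed convex cone for $q\in\mathcal D$.

Assume first that $f(t)\in\mathcal K(q(t))$ almost everywhere. The sets $\mathcal C(q(t))$ stay uniformly away from zero, so every representation $f=J^Tw+B[\Sigma]$ with $\Sigma\succeq0$ has $\operatorname{tr}\Sigma\le c|f|$. A measurable selection gives (22), and Lemma 5.1 shows that $f$ is hidden.

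Conversely, assume that $f$ is hidden. Let $\bar t\in(0,T)$ be a Lebesgue point of $f$, and let $X$ be any vector of $\ker J(q(\bar t))$ satisfying (5). Construct $k$ and $U$ as in Section 4.1 with $q_0=q(\bar t)$. Let $\phi$ consist of a rising and a falling ramp of small length $\lambda$ that meet at $\bar t$. If $(x,\tau)$ is a motion with $|x-q|\le\Delta$ and $\Delta$ is small, then (14) and (15), with $\tilde x=q$, give
$$
\frac\gamma2\int\phi\,|\dot x-\dot q|^2\le\int\phi\,k(q)^Tf+\frac{c\Delta}\lambda. \tag{24}
$$
Taking $x=x_\nu$ and letting $\nu\to\infty$ shows that $\int\phi\,k(q)^Tf\ge0$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $X^Tf(\bar t)\ge0$.

If $f(\bar t)$ were outside $\mathcal K(q(\bar t))$, some vector $X'$ would be nonnegative on this cone and negative on $f(\bar t)$. Such a vector lies in $\ker J$. Adding a small positive multiple of $X$ would give a vector that satisfies (5) and is negative on $f(\bar t)$, a contradiction. We arrive at the following statement.

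**Proposition 6.1.** *Let Assumption 2.1 hold, let $\tau$ be bounded, and let the curve $q$ stay in $\mathcal D$. The force $f=N[q]-\tau$ is hidden if and only if $f(t)\in\mathcal K(q(t))$ for almost every $t$.*

**Remark 6.1.** If $w$ is read as a control, the proposition describes the curves in $\mathcal D$ that an underactuated robot can track with arbitrary accuracy. Sufficiency, for smooth data, is contained in [16]. The necessity proved here places no bound on the velocities or the inputs of the approximating motions.

**Remark 6.2.** In (24) one may take a filter output $\xi_j$ as the reference curve and the true motion as $x$, provided both lie in $U$ and $\Delta$ is small enough. If $\epsilon$ is known, these conditions can be checked and the right side can be bounded from the data. The result is a guaranteed bound on the weighted mean-square velocity error that requires no bound on $w$.

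## 7 Examples

**Example 1.** *The two-link arm of [2].* The links are thin rods of masses $10$ and $20$ kg and lengths $1$ and $1.5$ m. Thus
$$
M_{11}=\tfrac{115}3+30\cos q_2,\qquad M_{12}=15+15\cos q_2,\qquad M_{22}=15.
$$
A collision on the first link, or a fault of the first motor, corresponds to $J=[1\ \ 0]$. Then
$$
\Lambda=M_{11}-\frac{M_{12}^2}{M_{22}}=\frac{70}3-15\cos^2q_2,\qquad\frac{\partial\Lambda}{\partial q_2}=15\sin2q_2.
$$
By (7), $\mathcal D=\{\sin2q_2\ne0\}$. The observer is therefore robust, with no information on the first torque, exactly when the elbow spends zero time at multiples of $\pi/2$. Along a curve in $\mathcal D$, an additional elbow torque $f_2$ is hidden if and only if $f_2\sin2q_2\ge0$ almost everywhere.

**Example 2.** *One faulty actuator.* Let $M$ be analytic on $\mathbb R^n$ and let the unknown torque act at joint $i$. Then $\Lambda=1/(M^{-1})_{ii}$. If this function depends on any joint other than $i$, the complement of $\mathcal D$ is a proper analytic subset and has measure zero. Otherwise $\mathcal D$ is empty, as happens for an unknown elbow torque in Example 1.

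**Example 3.** *Two simultaneous unknown torques.* Consider a planar chain of five uniform rods of unit mass and length. Let $J=[I_2\ \ 0]$, which covers all contacts on the first two links. The quadratic form of $\Lambda$ is twice the kinetic energy, minimized over $\dot q_3,\dot q_4,\dot q_5$.

Let $(a,s)$ be the axial and transverse velocities of the near end of a rod, and $s'$ the transverse velocity of its far end. Twice its kinetic energy is $a^2+(s^2+ss'+s'^2)/3$. At $q_4=0$ and $q_5=\pi/4$, minimizing from the tip inward gives:

| Subchain | Twice the minimal energy | Minimizer $s'$ |
|---|---|---|
| link 5 | $a^2+s^2/4$ | $-s/2$ |
| links 4, 5 | $(34a^2-3as+7s^2)/23$ | $-(9a+4s)/23$ |
| links 3, 4, 5 | $3(145a^2+2as+17s^2)/176$ | $(9a-23s)/88$ |

If $\sin q_2\ne0$, the minimizing velocity $(a,s)$ of joint 4 is an invertible linear function of $(\dot q_1,\dot q_2)$. Changing $q_i$ rotates the subchain that starts at link $i$. By the envelope theorem, the derivatives of $\Lambda$ with respect to $q_3,q_4,q_5$, written in these variables, are nonzero multiples of
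$$
148a^2-1481as+44s^2,\qquad a^2+18as-s^2,\qquad-56a^2+9as+2s^2.
$$
The determinant of their coefficients is $-28566$. The three derivatives therefore span the symmetric $2\times2$ matrices, and (7) holds. By analyticity, it holds at almost every configuration.

## 8 Conclusions and discussion

We have characterized the motions at which the velocity of a manipulator can be estimated exactly and robustly in measure under unknown forces, with no prior bounds. The criterion involves only the inertia matrix and the force directions. A single causal observer succeeds whenever any exact estimator does, and it has the optimal order of accuracy on motions that stay in the definite set. On that set, the same dissipation inequality determines which collision forces can be isolated from positions.

The results concern small noise on a finite horizon, and the constants may deteriorate near the boundary of $\mathcal D$. No numerical evaluation has been attempted. The error rate for motions that cross this boundary, a low-order realization, and the use of the observer in feedback remain open.

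## References

[1] S. Nicosia and P. Tomei, "Robot control by using only joint position measurements," *IEEE Trans. on Automatic Control*, vol. 35, no. 9, 1990.

[2] A. Cristofaro and A. De Luca, "Reduced-order observer design for a robotic manipulator," arXiv:2111.11900, 2021.

[3] A. Astolfi, R. Ortega, and A. Venkatraman, "A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints," *Automatica*, vol. 46, no. 1, 2010.

[4] J. G. Romero and R. Ortega, "Two globally convergent adaptive speed observers for mechanical systems," arXiv:1501.00729, 2015.

[5] A. De Luca and R. Mattone, "Sensorless robot collision detection and hybrid force/motion control," in *Proc. IEEE Int. Conf. on Robotics and Automation*, 2005.

[6] G. Gravina, L. Nunziante, and A. De Luca, "Energy-based residual for collision detection using a velocity observer," Sapienza University of Rome, IRIS repository, 2024.

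[7] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra and its Applications*, vol. 50, 1983.

[8] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, no. 3, 1998.

[9] J. Davila, L. Fridman, and A. Levant, "Second-order sliding-mode observer for mechanical systems," *IEEE Trans. on Automatic Control*, vol. 50, no. 11, 2005.

[10] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638, 2021.

[11] R. Seeber and H. Haimovich, "Deterministically optimal robust exact differentiators of arbitrary order," arXiv:2609.15564, 2026.

[12] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Computational Mathematics and Mathematical Physics*, vol. 24, no. 4, 1984.

[13] F. Bullo and A. D. Lewis, *Geometric Control of Mechanical Systems*. Springer, 2005.

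[14] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," *Archive for Rational Mechanics and Analysis*, vol. 196, 2010; arXiv:0804.0398.

[15] A. Bressan and Z. Wang, "On the controllability of Lagrangian systems by active constraints," *J. of Differential Equations*, vol. 247, 2009; arXiv:1702.04824.

[16] M. Barbero-Liñán and M. Sigalotti, "New high order sufficient conditions for configuration tracking," arXiv:1501.04026, 2015.

[17] C. M. Dafermos, "The second law of thermodynamics and stability," *Archive for Rational Mechanics and Analysis*, vol. 70, 1979.
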